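# The Gradient Spectrum at the Optimum Determines the Query Complexity of Zeroth-Order Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced zeroth-order (ZO) algorithms typically spend $nd$ function values on each full gradient of a sum of $n$ functions in $d$ dimensions. Gu et al. (2021) stated query complexities in which $n$ and $d$ are added instead of multiplied. We ask on which problems this is possible, and show that the answer is given by the eigenvalues of the covariance of the component gradients at the optimum. For every eigenvalue profile we determine the optimal query complexity up to one logarithmic factor, both for convex sums and for sums with quadratic growth, provided the condition number is at most $\min\{n,d\}$. The additive bounds fail in general, but are attainable when the covariance has bounded rank. When the square roots of its eigenvalues have a bounded sum, the term of leading order in the accuracy is dimension-free. The upper bounds come from a reduction built on a multilevel gradient estimator, which needs neither the eigenvectors nor an incoherence assumption. We also prove that these gains are impossible for algorithms that select components without looking at the function values.

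**Keywords:** zeroth-order optimization, finite sums, black-box reduction, sketching, lower bounds

## 1. Introduction

Zeroth-order (ZO) algorithms minimize a loss from its values alone, and their cost is the number of values they request. For an average of $n$ losses on $\mathbb R^d$, one full gradient by finite differences costs about $nd$ queries. This product appears in the high-accuracy guarantees of standard variance-reduced methods (Table 1).

Gu et al. (2021) state bounds of a different form. Their ZO-SVRG is claimed to need $O((n+d\kappa)\log\frac1\epsilon)$ queries at condition number $\kappa$. Their reductions turn this into $O(n\log\frac1\epsilon+\frac d\epsilon)$ for convex problems and $\tilde O((n\sigma+dL)/\epsilon^2)$ for non-convex ones. For large $n$, such a budget allows only a few values of a typical component, far too few to learn its gradient. This suggests a question: *which property of a finite sum decides how many values must be read from each component?*

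Let $\lambda_1\ge\lambda_2\ge\cdots$ bound the eigenvalues of $\frac1n\sum_i\nabla f_i(\mathbf x^*)\nabla f_i(\mathbf x^*)^\top$. We show that the answer is the quantity

$$
\Gamma(\eta)=d+\underbrace{\min_{r\ge0}\Big\{nr+\frac1\eta\Big(\sum_{j>r}\sqrt{\lambda_j}\Big)^2\Big\}}_{W(\eta)}+d\,\underbrace{\sum_j\min\Big\{1,\frac{\lambda_j}{\eta}\Big\}}_{D(\eta)}, \tag{1}
$$

evaluated at $\eta=\gamma\epsilon$, where $\gamma$ is the modulus of strong convexity or quadratic growth. Informally, $W$ is the cost of averaging the gradients along known eigenvectors, and $dD$ is the cost of not knowing the eigenvectors.

**Table 1:** Function query complexity for smooth convex components with a strongly convex average. The last three rows are for the larger class with quadratic growth. Here $\tau_0=\sum_j\lambda_j$.

| Algorithm or bound | Function query complexity |
|---|---|
| ZO-Varag (Chen et al., 2020) | $\tilde O(dn+d\sqrt{n\kappa})$ |
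| ZPDVR (Di et al., 2024) | $\tilde O(dn+d\kappa)$ |
| SCSG (Lei and Jordan, 2017) with finite differences | $\tilde O(d\kappa+d\min\{n,\frac{\tau_0}{\gamma\epsilon}\})$ |
| ZO-SVRG as stated by Gu et al. (2021) | $\tilde O(n+d\kappa)$, but see Remark 1 |
| Lower bound, index-oblivious algorithms (**new**) | $\Omega(d\min\{n,\frac{\tau_0}{\gamma\epsilon}\})$ |
| *SpecRdct* (**new**) | $\tilde O(d\kappa+\Gamma(\gamma\epsilon))$ |
| Lower bound, all algorithms (**new**) | $\Omega(d\min\{\kappa,n,d\}+\Gamma(\gamma\epsilon))$ |

We always have $\Gamma(\eta)\le d+2d\min\{n,\tau_0/\eta\}$. So for $\kappa\le n$ the new bound is never worse than the first three rows, up to logarithms. It can be smaller by a factor of order $\min\{n,d\}$.

**Contributions.**

1. We estimate the full gradient to mean squared error $O(\eta)$ with $O(\Gamma(\eta))$ queries. Not knowing the eigenvalues costs only a factor $O(\log 2d)$.
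2. We build a stagewise reduction on this estimator for problems with quadratic growth, convex problems and non-convex problems.
3. In the first two settings we prove matching lower bounds for every eigenvalue profile. They hold for all adaptive randomized algorithms with exact function values.
4. We show that the previous bound $d\min\{n,\tau_0/(\gamma\epsilon)\}$ cannot be improved, for any profile, unless components are selected adaptively.

## 2. Related Work

**Black-Box Reduction Techniques:** Our stage objectives are those of Allen-Zhu and Hazan (2016) and Gu et al. (2021). Running SVRG (Johnson and Zhang, 2013) from an inexact snapshot gradient is also known (Frostig et al., 2015; Harikandeh et al., 2015; Lei and Jordan, 2017). Those works use a minibatch average, whose error depends on the trace of the gradient covariance. The new ingredients here are the snapshot estimator and the lower bounds.

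**Zeroth-Order Optimization:** Variance-reduced ZO methods include those of Liu et al. (2018), Ji et al. (2019), Zhang and Tang (2026) and Table 1. Duchi et al. (2015) showed that a factor $d$ is unavoidable in worst-case stochastic optimization with two-point feedback. Yue et al. (2023) weaken the dimension dependence when the *Hessian* spectrum decays. That is a different phenomenon: our hard instances for $\Gamma$ have Hessian $\gamma I$.

**Sampling and Sketching:** With known eigenvectors, $W$ is the cost of Neyman allocation (Cochran, 1977). Kukliansky and Shamir (2015) obtain a coordinate-wise analogue in attribute-efficient regression. Our estimator combines multiphase regression sampling (Cochran, 1977), multilevel Monte Carlo (Giles, 2008), Gaussian range finding (Halko et al., 2011), and regression from few labels (Boutsidis et al., 2014; Chen and Price, 2019). Hutch++ (Meyer et al., 2021) similarly removes a low-rank part before sampling, in order to estimate a trace. Krishnamurthy and Singh (2013) use adaptivity to relax incoherence in matrix completion. We know of no earlier upper or lower bound of the form (1).

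## 3. Preliminaries

We consider

$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x).$$

A query $(i,\mathbf x)$ returns $f_i(\mathbf x)$ exactly, and only queries are counted. Write $f^*=\inf f$, and let $X^*$ be the set of minimizers. The gradient covariance is

$$\Sigma(\mathbf x)=\frac1n\sum_i(\nabla f_i(\mathbf x)-\nabla f(\mathbf x))(\nabla f_i(\mathbf x)-\nabla f(\mathbf x))^\top.$$

Let $\tau_k(\mathbf x)$ be the sum of all but its $k$ largest eigenvalues. Adding the same function to all components does not change $\Sigma$.

**Definition 1 (Profile)** *Let $p=\min\{n,d\}$. A profile is a sequence $\lambda_1\ge\dots\ge\lambda_p\ge0$, with $\lambda_j=0$ for $j>p$. A point $\mathbf x$ has profile $\lambda$ if the $j$-th largest eigenvalue of $\Sigma(\mathbf x)$ is at most $\lambda_j$ for every $j$. We put $\tau_k=\sum_{j>k}\lambda_j$ and $\nu_k=\sum_{j>k}\sqrt{\lambda_j}$.*

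In this notation $W(\eta)=\min_r\{nr+\nu_r^2/\eta\}$ and $D(\eta)=\min_k\{k+\tau_k/\eta\}$, with minima over non-negative integers. For $K\ge1$, dividing the profile by $K$ has the same effect on $\Gamma$ as multiplying $\eta$ by $K$, and

$$\Gamma(\eta)/K\le\Gamma(K\eta)\le\Gamma(\eta). \tag{2}$$

### 3.1 Assumptions

**A1** Each $\nabla f_i$ is $L$-Lipschitz.

**A2** Each $f_i$ is convex, and some $\mathbf x^*\in X^*$ has profile $\lambda$.

**A3** For all $\mathbf x$, $f(\mathbf x)-f^*\ge\frac\gamma2\operatorname{dist}(\mathbf x,X^*)^2$, where $0<\gamma\le L$. This holds if $f$ is $\gamma$-strongly convex.

**A4** Each $f_i+\frac\sigma2\|\cdot\|^2$ is convex, where $0<\sigma\le L$, and every point has profile $\lambda$.

Given a starting point $\mathbf x_0$ and an accuracy $\epsilon$, we study three settings.

- **(QG)** A1–A3 hold, $f(\mathbf x_0)-f^*\le\Delta$ and $\epsilon\le\Delta/2$.
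- **(C)** A1 and A2 hold, $\operatorname{dist}(\mathbf x_0,X^*)\le R$ and $\epsilon\le LR^2/2$. Here we *define* $\gamma=\epsilon/R^2$.
- **(NC)** A1 and A4 hold, $f(\mathbf x_0)-f^*\le\Delta$ and $\epsilon^2\le\sigma\Delta$.

In (QG) and (C) we put $\kappa=L/\gamma$. These two settings constrain the spectrum only at the optimum.

### 3.2 ZO Gradient Estimation

For a smoothing parameter $\mu>0$ and $\mathbf u\ne\mathbf 0$, define

$$\hat\partial_{\mathbf u}f_i(\mathbf x)=\frac{\|\mathbf u\|^2}{\mu}\Big[f_i\Big(\mathbf x+\frac{\mu\mathbf u}{\|\mathbf u\|^2}\Big)-f_i(\mathbf x)\Big],\qquad \hat\nabla f_i(\mathbf x)=\sum_{j=1}^d\hat\partial_{\mathbf e_j}f_i(\mathbf x)\,\mathbf e_j.$$

Under A1,

$$|\hat\partial_{\mathbf u}f_i(\mathbf x)-\langle\nabla f_i(\mathbf x),\mathbf u\rangle|\le \tfrac12L\mu,\qquad\|\hat\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x)\|\le\tfrac12L\mu\sqrt d. \tag{3}$$

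## 4. A Spectral Reduction Framework for Convex and Non-convex Problems

### 4.1 *SketchMean*: Estimating the Full Gradient

The estimator probes many components in a few directions, then fewer components in more directions, and so on. At each level it reads a few well-chosen gradients in full and fits a linear map from probes to gradients. This map corrects the error made by passing to the next, smaller pool of components.

A *pool* is a list of indices, possibly with repetitions, and $\operatorname{avg}_I$ is the average over the pool $I$. The operation $\operatorname{Thin}(I,m)$ returns $I$ if $m\ge|I|$. Otherwise it returns $m$ independent uniform draws from $I$. The gradients to be read in full are chosen by the following lemma.

**Lemma 1** *For any $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^t$ there is a random vector $w\in\mathbb R_+^m$ with $\mathbb Ew_i\le2$ for all $i$, such that every realization has at most $4t$ non-zero entries and satisfies $\sum_iw_i\mathbf y_i\mathbf y_i^\top\succeq\frac14\sum_i\mathbf y_i\mathbf y_i^\top$.*

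Given an integer $B\geq1$, let $J\ge1$ be the smallest integer with $2^J\ge\min\{B,p\}$. Put $k_0=0$ and $k_\ell=2^\ell$ for $\ell\ge1$.

> **Algorithm 1** *SketchMean*
>
> **Input:** Point $\mathbf x$, pool sizes $m_1,\dots,m_J$, and $m_{J+1}=B$.
>
> Set $I_0=(1,\dots,n)$ and $I_1=\operatorname{Thin}(I_0,m_1)$. For $\ell=1,\dots,J$:
>
> 1. Draw independent $\mathbf u_1,\dots,\mathbf u_{2k_\ell+1}\sim N(0,I_d)$.
> 2. For $i\in I_\ell$, compute $\mathbf y^\ell_i=(1,\hat\partial_{\mathbf u_1}f_i(\mathbf x),\dots,\hat\partial_{\mathbf u_{2k_\ell+1}}f_i(\mathbf x))$.
> 3. Draw $w$ from Lemma 1 for these vectors, and compute $\hat\nabla f_i(\mathbf x)$ wherever $w_i>0$.
> 4. Choose a matrix $H_\ell$ minimizing $\sum_{i\in I_\ell}w_i\|\hat\nabla f_i(\mathbf x)-H\mathbf y_i^\ell\|^2$.
> 5. Set $I_{\ell+1}=\operatorname{Thin}(I_\ell,m_{\ell+1})$.
>
> **Output:** $\mathbf v=\operatorname{avg}_{I_{J+1}}\hat\nabla f_i(\mathbf x)+\sum_{\ell=1}^JH_\ell\big(\operatorname{avg}_{I_\ell}\mathbf y_i^\ell-\operatorname{avg}_{I_{\ell+1}}\mathbf y_i^\ell\big)$.

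We use two schedules for $1\le\ell\le J$. The *universal* schedule is $m_\ell=\lceil Bd/2^\ell\rceil$. The *tuned* schedule uses an integer $r$ attaining $W(\eta)$:

$$
m_\ell=\begin{cases}n,&k_{\ell-1}<2r,\\[2pt] \Big\lceil\frac{\nu_r}{\eta}\sqrt{\tau_{k_{\ell-1}}/2^\ell}+B\,2^{(J-\ell)/2}\Big\rceil,&k_{\ell-1}\ge2r.\end{cases}
$$

**Theorem 1** *Suppose A1 holds, and $\tau_k(\mathbf x)\le2\tau_k+\zeta$ for some $\zeta\geq0$ and all $k\ge0$. Let $B\ge4\Gamma(\eta)/d$. With either schedule,*

$$\mathbb E\|\mathbf v-\nabla f(\mathbf x)\|^2\le C_1\big(\eta+\zeta/B+dL^2\mu^2\big),$$

*where $C_1\geq1$ is an absolute constant. The tuned schedule uses $O(Bd)$ queries, and the universal schedule uses $O(Bd\log2d)$.*

The term $\zeta/B$ allows the estimator to be used away from the optimum, where the spectrum need not decay.

### 4.2 *SpecRdct*: From Gradient Estimation to Optimization

We adapt the ZO Objective Decrease (ZOOD) property of Gu et al. (2021) to solvers that are handed a snapshot gradient.

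**Definition 2 (Anchored ZOOD Property)** *An algorithm $\mathcal A$ has this property with complexity $\mathcal C(L,\gamma)$ if the following holds for every sum $F$ of convex components satisfying A1 and A3. Given any $\mathbf x$ and $\mathbf v$, it uses at most $\mathcal C(L,\gamma)$ queries and returns $\mathbf x'$ with*

$$\mathbb E[F(\mathbf x')-F^*]\le\tfrac14[F(\mathbf x)-F^*]+\tfrac{10}\gamma\big(\|\mathbf v-\nabla F(\mathbf x)\|^2+dL^2\mu^2\big).$$

**Table 2:** Stage parameters. The quadratic term is added to every component.

| Setting | $F^{(s)}(\mathbf x)$ | $L_s$ | $\gamma_s$ | $\varepsilon_s$ | $S$ |
|---|---|---|---|---|---|
| (QG) | $f(\mathbf x)$ | $L$ | $\gamma$ | $2^{-s}\Delta$ | $\lceil\log_2\frac\Delta\epsilon\rceil$ |
| (C) | $f(\mathbf x)+\frac{\gamma_s}2\Vert\mathbf x-\mathbf x_0\Vert^2$ | $2L$ | $2^{-s}L$ | $2^{-s}LR^2$ | $\lceil\log_22\kappa\rceil$ |
| (NC) | $f(\mathbf x)+\sigma\Vert\mathbf x-\mathbf x_{s-1}\Vert^2$ | $3L$ | $\sigma$ | $\frac{\epsilon^2}{16\sigma}$ | $\lceil\frac{16\sigma\Delta}{\epsilon^2}\rceil$ |

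> **Algorithm 2** *SpecRdct* Framework
>
> **Input:** Starting point $\mathbf x_0$, solver $\mathcal A$, and $C_2=640C_1$. For $s=1,\dots,S$:
>
> 1. Set $\eta=\gamma_s\varepsilon_s/C_2$ and $B=\lceil\max\{4\Gamma(\eta)/d,\;C_2L_s/\gamma_s\}\rceil$. Choose $\mu\le\sqrt{\eta/d}/L_s$.
> 2. Compute $\mathbf v$ by the tuned *SketchMean* for $F^{(s)}$ at $\mathbf x_{s-1}$.
> 3. Set $\mathbf x_s\leftarrow\mathcal A(F^{(s)},\mathbf x_{s-1},\mathbf v)$.

In (NC) we measure stationarity through the Moreau envelope $\phi(\mathbf x)=\min_{\mathbf z}\{f(\mathbf z)+\sigma\|\mathbf z-\mathbf x\|^2\}$.

**Theorem 2** *Suppose $\mathcal A$ has the anchored ZOOD property. Stage $s$ uses*

$$\mathcal C(L_s,\gamma_s)+O\big(dL_s/\gamma_s+\Gamma(\gamma_s\varepsilon_s)\big)$$

*queries. In (QG) and (C), $\mathbb E[f(\mathbf x_S)-f^*]\le\epsilon$. In (NC), $\mathbb E\|\nabla\phi(\mathbf x_\alpha)\|^2\le\epsilon^2$ for $\alpha$ uniform on $\{0,\dots,S-1\}$.*

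## 5. Applications and Optimality of the Framework

### 5.1 Zeroth-Order SVRG Algorithm

> **Algorithm 3** One ZO-SVRG Epoch
>
> **Input:** $F,\mathbf x,\mathbf v$. Set $\mathbf z_0=\mathbf x$, $h=1/(64L)$ and $m=\lceil1024L/\gamma\rceil$.
>
> For $t=0,\dots,m-1$, draw $i$ uniformly and set $\mathbf z_{t+1}=\mathbf z_t-h\big(\hat\nabla F_i(\mathbf z_t)-\hat\nabla F_i(\mathbf x)+\mathbf v\big)$.
>
> **Output:** A uniformly chosen point among $\mathbf z_0,\dots,\mathbf z_{m-1}$.

**Theorem 3** *Algorithm 3 has the anchored ZOOD property with complexity $O(dL/\gamma)$.*

Summing the stage costs and using (2) gives the following.

**Corollary 1** *With Algorithm 3, the query complexity of SpecRdct is*

$$
\begin{aligned}
\text{(QG)}\quad&O\big((d\kappa+\Gamma(\gamma\epsilon))\log(\Delta/\epsilon)\big),\\
\text{(C)}\quad&O\big(d\kappa+\Gamma(\gamma\epsilon)\log\kappa\big),\\
\text{(NC)}\quad&O\big((dL+\sigma\Gamma(\epsilon^2))\Delta/\epsilon^2\big).
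\end{aligned}
$$

If the profile has at most $r$ non-zero entries, then $\Gamma\le d+(n+d)r$. For bounded $r$, the three bounds therefore have the additive form stated by Gu et al. (2021). The rank is at most $r$, for example, when all but $r$ components have the same gradient at the optimum. This is the case for a regularized squared-hinge classifier with $r$ support vectors.

Low rank is not needed for a gain. Since $W(\eta)\le\nu_0^2/\eta$ and $D(\eta)\le\nu_0/\sqrt\eta$, summing geometric series over the stages gives the next bound.

**Corollary 2** *In (QG), with $\nu_0=\sum_j\sqrt{\lambda_j}$, the query complexity is*

$$O\Big(\frac{\nu_0^2}{\gamma\epsilon}+\frac{d\,\nu_0}{\sqrt{\gamma\epsilon}}+d\kappa\log\frac\Delta\epsilon\Big).$$

For $\lambda_j=j^{-a}$ with fixed $a>2$, the leading term is $O(1/(\gamma\epsilon))$ function values. This is the order of the number of *gradients* used by first-order SGD.

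### 5.2 Lower Bounds

An algorithm *solves a setting with $Q$ queries* if it never makes more than $Q$ queries and returns $\hat{\mathbf x}$ with $\mathbb E[f(\hat{\mathbf x})-f^*]\le\epsilon$ on every instance. It may be randomized and adaptive, and it may know all parameters, including $\lambda$. Below, $c>0$ and $C_0$ are absolute constants. We assume $\Delta\ge C_0\epsilon$ in (QG) and $LR^2\ge C_0\epsilon$ in (C).

**Theorem 4** *For all $n,d$ and every profile, an algorithm that solves (QG) or (C) with $Q$ queries has*

$$Q\ge c\big(d\min\{\kappa,n,d\}+\Gamma(\gamma\epsilon)\big).$$

Thus, for $\kappa\le\min\{n,d\}$, Corollary 1 is optimal in (QG) and (C) up to its single logarithm. In (QG) with $\Delta=C_0\epsilon$, the complexity is exactly $\Theta(d\kappa+\Gamma(\gamma\epsilon))$.

The term $\Gamma$ is already forced by quadratic components whose Hessian is a multiple of the identity. The instances for the first term have $\Sigma(\mathbf x^*)=0$ and quadratic growth, but they are not strongly convex.

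Call an algorithm *index-oblivious* if its sequence of queried indices depends only on its random seed. Its query points may be fully adaptive. ZO-SGD, ZO-SVRG, ZO-SAGA and ZO-Varag are index-oblivious, with or without the reductions of Gu et al. (2021).

**Theorem 5** *For all $n,d$ and every profile, an index-oblivious algorithm that solves (QG) or (C) with $Q$ queries has $Q\ge c\,d\min\{n,\tau_0/(\gamma\epsilon)\}$.*

**Remark 1** If $\lambda_1,\dots,\lambda_p$ are large, then $\Gamma\ge(n+d)p\ge nd$. So the complexity $O(n+d\kappa)$ in Remark 1 of Gu et al. (2021) cannot hold for all strongly convex sums. The proof of their Theorem 3 treats the search direction as unbiased for the smoothed gradient, conditionally on the current iterate. However, the random snapshot estimate is drawn once per epoch, and the iterate depends on it. By Theorem 5 with $\lambda_1=n\gamma\epsilon$, their algorithm needs $\Omega(nd)$ queries even at rank one, where $O((n+d\kappa)\log\frac\Delta\epsilon)$ is attainable.

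### 5.3 The Choice of Parameters

The profile need not be known. In (QG), fix any integer $B\ge C_2\kappa$ and use the universal schedule at every stage. Inequality (7) of Appendix B gives

$$\mathbb E[f(\mathbf x_s)-f^*]\le\tfrac5{16}\,\mathbb E[f(\mathbf x_{s-1})-f^*]+\tfrac{20C_1}{\gamma}(\eta+dL^2\mu^2).$$

This holds for every $\eta$ with $4\Gamma(\eta)\le Bd$, where $\Gamma$ is computed from the true spectrum. A stage costs $O(Bd\log 2d)$ queries. Hence, for small $\mu$, one algorithm converts a given budget into accuracy at the rate of Corollary 1, up to the factor $\log2d$, for all profiles at once.

## 6. Conclusion

The cost of a ZO finite-sum problem depends on the whole spectrum of its gradient covariance at the optimum, through (1). Complexities additive in $n$ and $d$ hold at bounded rank, and they require adaptive selection of components. We have not settled the remaining logarithm, the range $\kappa>\min\{n,d\}$, or optimality in the non-convex setting. The results are theoretical, and constants and running times were not optimized.

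## Appendix

Appendix A analyzes *SketchMean*, Appendix B analyzes *SpecRdct*, and Appendix C analyzes ZO-SVRG. Appendix D proves the lower bounds.

## Appendix A. Proof of *SketchMean*

**Proof of Lemma 1** If $m\le4t$, take $w=\mathbf 1$. Otherwise, restrict to the span of the $\mathbf y_i$ and change coordinates so that $\sum_i\mathbf y_i\mathbf y_i^\top=I_t$. This can only decrease $t$.

We use the dual-set spectral–Frobenius sparsification lemma of Boutsidis et al. (2014). For such vectors, any integer $t<q\le m$ and any $c_1,\dots,c_m\ge0$, it gives $w\ge0$ with at most $q$ non-zero entries such that

$$\sum_iw_i\mathbf y_i\mathbf y_i^\top\succeq(1-\sqrt{t/q})^2I,\qquad\sum_iw_ic_i\le\sum_ic_i.$$

Let $\mathcal W$ be the set of $w\ge0$ with at most $4t$ non-zero entries and $\sum_iw_i\mathbf y_i\mathbf y_i^\top\succeq I/4$. Suppose its convex hull misses $\{w:w_i<2\text{ for all }i\}$. Separation then gives a non-zero vector $(c_i)\ge0$ with $\sum_iw_ic_i\ge2\sum_ic_i$ on $\mathcal W$. This contradicts the cited lemma with $q=4t$. So some finite mixture of elements of $\mathcal W$ has all means below $2$. ∎

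Fix $\mathbf x$, and write $\mathbf g_i=\nabla f_i(\mathbf x)$, $\hat{\mathbf g}_i=\hat\nabla f_i(\mathbf x)$ and $\bar{\mathbf g}=\nabla f(\mathbf x)$. Define the residuals $\mathbf r_i^0=\hat{\mathbf g}_i-\bar{\mathbf g}$ and $\mathbf r^\ell_i=\hat{\mathbf g}_i-H_\ell\mathbf y_i^\ell$ for $\ell\ge1$.

**Lemma 2** *For $0\le\ell\le J$, we have $\mathbb E\operatorname{avg}_{I_\ell}\|\mathbf r_i^\ell\|^2\le54\,\tau_{k_\ell}(\mathbf x)+27dL^2\mu^2$.*

**Proof** The case $\ell=0$ follows from (3). Let $\ell\ge1$, put $k=k_\ell$, and drop the index $\ell$.

Let $H^*$ be an unweighted least-squares fit on the pool, with residuals $\mathbf r_i^*$. The family $((H-H^*)\mathbf y_i)_i$ is a $w$-weighted orthogonal projection of $(\mathbf r_i^*)_i$. By Lemma 1,

$$\sum_i\|(H-H^*)\mathbf y_i\|^2\le4\sum_iw_i\|(H-H^*)\mathbf y_i\|^2\le4\sum_iw_i\|\mathbf r_i^*\|^2.$$

Pythagoras' identity and $\mathbb Ew_i\le2$ now give

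$$\mathbb E_w\sum_i\|\mathbf r_i\|^2\le9\sum_i\|\mathbf r_i^*\|^2. \tag{4}$$

It remains to exhibit one good predictor. Let $G$ have rows $\mathbf u_1,\dots,\mathbf u_{2k+1}$. By (3), $\mathbf y_i=(1,G\mathbf g_i+\boldsymbol\xi_i)$ with $\|\boldsymbol\xi_i\|^2\le3kL^2\mu^2/4$.

Let the columns of $U$ be the top $k'=\min\{k,d\}$ orthonormal eigenvectors of $\Sigma(\mathbf x)$, and put $T=U(GU)^\dagger$. The mean of the inverse Wishart distribution gives

$$\mathbb E\|T\|_F^2=\frac{k'}{2k-k'}\le\frac{k'}k.$$

The predictor $\bar{\mathbf g}+T(G\mathbf g_i+\boldsymbol\xi_i-G\bar{\mathbf g})$ is linear in $\mathbf y_i$. Put $\mathbf b_i=(I-UU^\top)(\mathbf g_i-\bar{\mathbf g})$. Since $TGU=U$, the residual of this predictor is

$$(\hat{\mathbf g}_i-\mathbf g_i)+(\mathbf b_i-TG\mathbf b_i)-T\boldsymbol\xi_i.$$

The vector $G\mathbf b_i$ is independent of $GU$, and $\mathbf b_i$ is orthogonal to the range of $T$. So the three terms have mean squares at most $dL^2\mu^2/4$, $2\|\mathbf b_i\|^2$ and $3dL^2\mu^2/4$.

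The pool is independent of $G$, and thinning preserves averages in expectation. Also $\frac1n\sum_i\|\mathbf b_i\|^2=\tau_k(\mathbf x)$. Therefore $\mathbb E\operatorname{avg}_I\|\mathbf r_i^*\|^2\le6\tau_k(\mathbf x)+3dL^2\mu^2$, and (4) finishes the proof. ∎

**Lemma 3** *For every integer $r\ge0$,*

$$\sum_{\ell\ge1:\,k_{\ell-1}\ge2r}\sqrt{2^\ell\,\tau_{k_{\ell-1}}}\le12\nu_r.$$

**Proof** The term $\ell=1$ occurs only if $r=0$, and it is then at most $\sqrt2\,\nu_0$. Let $a_0\ge1$ be minimal with $2^{a_0}\ge2r$. Splitting into dyadic blocks gives $\sqrt{\tau_{2^a}}\le\sum_{b\ge a}2^{b/2}\sqrt{\lambda_{2^b}}$. Hence

$$\sum_{a\ge a_0}\sqrt{2^{a+1}\tau_{2^a}}\le5\sum_{b\ge a_0}2^b\sqrt{\lambda_{2^b}}\le10\sum_{j>2^{a_0-1}}\sqrt{\lambda_j}\le10\nu_r.\qquad∎$$

**Proof of Theorem 1** *Error.* Telescoping gives

$$\mathbf v-\operatorname{avg}_{I_0}\hat{\mathbf g}_i=\sum_{\ell=0}^J\big(\operatorname{avg}_{I_{\ell+1}}\mathbf r_i^\ell-\operatorname{avg}_{I_\ell}\mathbf r_i^\ell\big).$$

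Condition on everything generated before $I_{\ell+1}$. The $\ell$-th term then has mean zero and second moment at most $\operatorname{avg}_{I_\ell}\|\mathbf r_i^\ell\|^2/m_{\ell+1}$. It vanishes if $m_{\ell+1}\ge n$. The terms are martingale differences, so Lemma 2 and (3) give

$$\mathbb E\|\mathbf v-\bar{\mathbf g}\|^2\le\frac{dL^2\mu^2}4+\sum_{\ell\le J+1:\,m_\ell<n}\frac{108\,\tau_{k_{\ell-1}}+54\zeta+27dL^2\mu^2}{m_\ell}. \tag{5}$$

We have $2^J\le2\min\{B,d\}$. Under both schedules, the sum of $1/m_\ell$ over the indices in (5) is therefore at most $5/B$.

It remains to bound $\sum\tau_{k_{\ell-1}}/m_\ell$. Let $k$ attain $D(\eta)$. Since $B\ge D(\eta)$, we have $k\le B$ and $\tau_k\le\eta B$. Thus $\tau_{k_J}\le\tau_B\le\eta B$, and the term $\ell=J+1$ is at most $\eta$.

Now let $\ell\le J$, and let $r$ attain $W(\eta)$. If $m_\ell<n$, then $k_{\ell-1}\ge2r$. For the tuned schedule this holds by definition. For the universal schedule it follows from $2^\ell>Bd/n\ge4r$. If $\nu_r=0$, all these terms vanish. Otherwise Lemma 3 bounds their sum by $12\eta$ for the tuned schedule, and by $(12\nu_r)^2/(Bd)\le36\eta$ for the universal one. This proves the error bound.

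*Queries.* The gradients read in full cost $O(d(B+\sum_\ell2^\ell))=O(Bd)$. The probes cost $O(\sum_{\ell\le J}2^\ell\min\{n,m_\ell\})$. For the universal schedule this is $O(BdJ)$.

For the tuned schedule, levels with $k_{\ell-1}<2r$ have $2^\ell\le4r$ and contribute $O(nr)$. By Lemma 3 the other levels contribute $O(\nu_r^2/\eta+B2^J)$. The total is $O(W(\eta)+Bd)=O(Bd)$. ∎

## Appendix B. Proof of *SpecRdct*

For convex $L$-smooth components and any minimizer $\mathbf x^*$, Johnson and Zhang (2013, proof of Theorem 1) show that

$$\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x^*)\|^2\le2L[f(\mathbf x)-f^*]. \tag{6}$$

**Lemma 4** *Under A1 and A2, $\tau_k(\mathbf x)\le2\tau_k+4L[f(\mathbf x)-f^*]$ for all $k$ and $\mathbf x$.*

**Proof** Let $P$ project onto the orthogonal complement of the top $k$ eigenvectors of $\Sigma(\mathbf x^*)$, with $P=0$ if $k\ge d$. Then

$$\tau_k(\mathbf x)\le\operatorname{tr}(P\Sigma(\mathbf x))\le\frac1n\sum_i\|P\nabla f_i(\mathbf x)\|^2.$$

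Add and subtract $\nabla f_i(\mathbf x^*)$, and use $\nabla f(\mathbf x^*)=\mathbf 0$ and (6). ∎

**Proof of Theorem 2** The query count follows from Theorem 1 and (2).

Condition on $\mathbf x_{s-1}$, write $F=F^{(s)}$, and suppose $\tau_k(\mathbf x_{s-1})\le2\tau_k+4L_s\xi$ for all $k$. Theorem 1, Definition 2 and $B\ge640C_1L_s/\gamma_s$ give

$$\mathbb E[F(\mathbf x_s)-F^*]\le\frac14[F(\mathbf x_{s-1})-F^*]+\frac\xi{16}+\frac{20C_1}{\gamma_s}(\eta+dL_s^2\mu^2). \tag{7}$$

With the parameters of Algorithm 2, the last term is at most $\varepsilon_s/16$. By Lemma 4 we may take $\xi=f(\mathbf x_{s-1})-f^*$ in (QG) and (C). In (NC) we take $\xi=0$.

*(QG).* The numbers $a_s=\mathbb E[f(\mathbf x_s)-f^*]$ satisfy $a_s\le\frac5{16}a_{s-1}+\frac1{16}\varepsilon_s$. By induction $a_s\le\varepsilon_s$, and $\varepsilon_S\le\epsilon$.

*(C).* Let $a_s=\mathbb EF^{(s)}(\mathbf x_s)-f^*$, so that $a_0\le LR^2/2$. We have $f\le F^{(s)}\le F^{(s-1)}$ and $\min F^{(s)}\le f^*+\varepsilon_s/2$. Then (7) gives $a_s\le\frac5{16}a_{s-1}+\frac7{16}\varepsilon_s$. By induction $a_s\le2\varepsilon_s$, and $2\varepsilon_S\le\epsilon$.

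*(NC).* Write $\varepsilon=\varepsilon_s$. Let $\mathbf z_s$ minimize $F^{(s)}$, and put $\delta_s=f(\mathbf x_{s-1})-F^{(s)}(\mathbf z_s)$. Since $f\le F^{(s)}$ with equality at $\mathbf x_{s-1}$, (7) gives

$$\mathbb Ef(\mathbf x_s)\le\mathbb Ef(\mathbf x_{s-1})-\tfrac34\mathbb E\delta_s+\tfrac1{16}\varepsilon.$$

Summing yields $\frac1S\sum_s\mathbb E\delta_s\le\frac43(\frac\Delta S+\frac\varepsilon{16})\le2\varepsilon$. Because $F^{(s)}$ is $\sigma$-strongly convex,

$$\|\nabla\phi(\mathbf x_{s-1})\|^2=4\sigma^2\|\mathbf x_{s-1}-\mathbf z_s\|^2\le8\sigma\delta_s.$$

The claim follows from $16\sigma\varepsilon=\epsilon^2$. ∎

## Appendix C. Proof of ZO-SVRG

**Proof of Theorem 3** Let $\delta_t=F(\mathbf z_t)-F^*$, and let $\rho_t$ be the distance from $\mathbf z_t$ to the minimizers of $F$. By (3), the search direction is within distance $\beta=\|\mathbf v-\nabla F(\mathbf x)\|+L\mu\sqrt d$ of

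$$\nabla F_i(\mathbf z_t)-\nabla F_i(\mathbf x)+\nabla F(\mathbf x).$$

Given $\mathbf z_t$, this vector has mean $\nabla F(\mathbf z_t)$. Adding and subtracting $\nabla F_i(\mathbf x^*)$ and using (6) bounds its second moment by $4L(\delta_t+\delta_0)$.

Expand the squared distance from $\mathbf z_{t+1}$ to the minimizer nearest $\mathbf z_t$. By convexity,

$$\mathbb E[\rho_{t+1}^2\mid\mathbf z_t]\le\rho_t^2-2h\delta_t+2h\beta\rho_t+8h^2L(\delta_t+\delta_0)+2h^2\beta^2.$$

A3 gives $2\beta\rho_t\le\delta_t/2+4\beta^2/\gamma$. Since $8hL=1/8$ and $2h\le1/\gamma$,

$$\mathbb E[\rho_{t+1}^2\mid\mathbf z_t]\le\rho_t^2-h\delta_t+h\delta_0/8+5h\beta^2/\gamma.$$

Sum over $t$, and use $\rho_0^2\le2\delta_0/\gamma$ and $\gamma hm\ge16$. This gives $\frac1m\sum_{t<m}\mathbb E\delta_t\le\delta_0/4+5\beta^2/\gamma$, which implies Definition 2. Each step uses $2(d+1)$ queries. ∎

## Appendix D. Proof of the Lower Bounds

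Take $\mathbf x_0=\mathbf 0$ and $C_0=2^{18}$. It suffices to give a random instance with the following property: for each fixed seed of the algorithm, with probability greater than $1/2$ the instance is admissible and the error is at least $2\epsilon$. Markov's inequality then shows that the algorithm does not solve the setting.

We use a standard fact, which follows by induction on the queries. After adaptive linear measurements of a Gaussian vector, its conditional law is the same as if the realized measurements had been fixed in advance.

### D.1 Reduction to Mean Estimation

Consider the components

$$f_i(\mathbf x)=\tfrac{\gamma'}2\|\mathbf x\|^2-\langle\mathbf a_i,\mathbf x\rangle,$$

where $\gamma'=\gamma$ in (QG) and $\gamma'=C_0\gamma\le L$ in (C). A query is one linear measurement of one $\mathbf a_i$. With $\bar{\mathbf a}=\frac1n\sum_i\mathbf a_i$, we have

$$f(\mathbf x)-f^*=\|\gamma'\mathbf x-\bar{\mathbf a}\|^2/(2\gamma').$$

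The matrix $\Sigma$ is the empirical covariance of the $\mathbf a_i$. In particular, it is dominated by their second moment about any point.

Let $K=2\cdot200^2$. Call a law of $(\mathbf a_i)$ *$(\lambda,\eta,Q_0)$-hard* if:

1. $\mathbb E\|\bar{\mathbf a}\|^2\le2\eta$.
2. With probability at least $0.99$, the instance has profile $K\lambda$.
3. After any deterministic algorithm makes $Q\le Q_0$ queries, with probability at least $0.99$ the conditional law of $\bar{\mathbf a}$ is Gaussian with total variance $V\ge\eta/16$. The conditioning may include information beyond the transcript.

**Lemma 5** *If a $(\lambda/K,\,1024\gamma'\epsilon,\,Q_0)$-hard law exists, then no algorithm solves the setting with at most $Q_0$ queries. The same holds within the class of index-oblivious algorithms.*

**Proof** Let $X$ be Gaussian with covariance eigenvalues $v_j$ summing to $V$. For any fixed $\mathbf b$ and $t>0$,

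$$\mathbb Ee^{-t\|X-\mathbf b\|^2}\le\prod_j(1+2tv_j)^{-1/2}\le(1+2tV)^{-1/2}.$$

Taking $t=8/V$ gives $\Pr[\|X-\mathbf b\|^2\le V/16]\le\sqrt{e/17}<0.4$.

Put $\eta=1024\gamma'\epsilon$. With probability at least $0.57$, the instance has profile $\lambda$, $\|\bar{\mathbf a}\|^2\le200\eta$, and $\|\gamma'\hat{\mathbf x}-\bar{\mathbf a}\|^2\ge\eta/256$. The second condition gives $f(\mathbf 0)-f^*\le C_0\epsilon$ and $\|\mathbf x^*\|^2\le C_0\epsilon/\gamma'$, so the instance is admissible. The third says that the error is at least $2\epsilon$. ∎

### D.2 The Spectral Term

**Lemma 6** *Partition the indices into groups $g$ of relative sizes $\pi_g$. Let $M\succ0$ be a diagonal matrix on a coordinate subspace of $\mathbb R^d$, with $\pi_gM\preceq I$ for all $g$, and put $\omega=\operatorname{tr}M$. On this subspace draw independent $\boldsymbol\theta\sim N(0,M^{-1})$ and $\mathbf z_g\sim N(0,I)$. Set*

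$$\mathbf a_i=\sqrt{\eta/\omega}\;M(\boldsymbol\theta+\mathbf z_g)\quad\text{for }i\text{ in group }g.$$

*Then conditions 1 and 3 hold with $Q_0=\omega/2$.*

**Proof** First, $\mathbb E\|\bar{\mathbf a}\|^2=\frac\eta\omega(\operatorname{tr}M+\sum_g\pi_g^2\operatorname{tr}M^2)\le2\eta$.

The transcript reveals $P_g(\boldsymbol\theta+\mathbf z_g)$ for orthogonal projectors $P_g$ of total rank at most $Q$. Put $N=\sum_gP_g$ and $\bar P=\sum_g\pi_gP_g$. Conditionally, $\boldsymbol\theta$ has covariance $(M+N)^{-1}$ and is independent of the vectors $(I-P_g)\mathbf z_g$. Up to a known vector, $\sum_g\pi_g(\boldsymbol\theta+\mathbf z_g)$ equals

$$(I-\bar P)\boldsymbol\theta+\sum_g\pi_g(I-P_g)\mathbf z_g.$$

Both $\operatorname{tr}N$ and $\operatorname{tr}(M\bar P)$ are at most $Q\le\omega/2$. By the Cauchy–Schwarz inequality,

$$V\ge\frac\eta\omega\big\|M(I-\bar P)(M+N)^{-1/2}\big\|_F^2\ge\frac\eta\omega\cdot\frac{[\operatorname{tr}M(I-\bar P)]^2}{\operatorname{tr}(M+N)}\ge\frac{\eta(\omega-Q)^2}{\omega(\omega+Q)}\ge\frac\eta6.\qquad∎$$

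**Lemma 7** *For every profile and every $\eta>0$, there are $(\lambda,\eta,Q_0)$-hard laws with $Q_0=d/2$, with $Q_0=W(\eta)/4$, and with $Q_0=dD(\eta)/4$.*

**Proof** We apply Lemma 6 three times and check condition 2. Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $Z$ have columns $\mathbf z_g$. If both dimensions of $Z$ are at most $m$, then $\mathbb E\|Z\|\le2\sqrt m$. In that case $\|Z\|^2\le Km/2$ with probability at least $0.99$.

*(a)* Take one group and $M=I_d$. Then $\Sigma=0$ and $\omega=d$. This also covers $\lambda=0$, so assume $\lambda_1>0$ below.

*(b)* Take singleton groups. On the coordinates with $\lambda_j>0$, set $M_{jj}=\min\{n,\sqrt{\lambda_j}/t\}$. The function $t\mapsto t^2\operatorname{tr}M$ increases continuously from $0$ to $\infty$, so we can choose $t$ with $t^2\omega=\eta$. Then

$$\Sigma\preceq\frac{t^2}nMZZ^\top M\preceq\frac{\|Z\|^2}n\Lambda.$$

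This gives condition 2, because $p\le n$. If $r$ entries of $M$ equal $n$, then $nr\le\omega$ and $\nu_r\le t\omega$. Hence $W(\eta)\le2\omega$.

*(c)* Write $D=D(\eta)$ and $\theta_j=\min\{1,\lambda_j/\eta\}$. Since $\sum_{j\le p}\lfloor2n\theta_j/D\rfloor\ge2n-p\ge n$, there is a partition into $p$ possibly empty groups with $\pi_j\le2\theta_j/D$. Take $M=\frac D2I_d$, so that $\pi_jM\preceq I$ and $\omega=dD/2$. Then

$$\Sigma\preceq\frac{\eta D}{2d}\sum_j\pi_j\mathbf z_j\mathbf z_j^\top\preceq\frac1dZ\Lambda Z^\top.$$

The $j$-th eigenvalue of the last matrix is at most $\lambda_j\|Z\|^2/d$. This gives condition 2, because $p\le d$. ∎

Lemmas 5 and 7, together with (2), give $Q\ge c\,\Gamma(\gamma\epsilon)$.

### D.3 The Condition Number Term

**Proof of Theorem 4** It remains to show $Q\ge c\,d\min\{\kappa,n,d\}$. Let $q=\lfloor\min\{\kappa/320,\,n,\,d/1000\}\rfloor$. If $q=0$, the bound $Q\ge cd$ already proved suffices.

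Otherwise, split the indices into $q$ groups with $\frac1{2q}\le\pi_g\le\frac2q$. Draw independent $\mathbf a_g\sim N(0,I_d/d)$, and give every index in group $g$ the function

$$\tfrac12(1-\langle\mathbf a_g,\mathbf x\rangle)^2+\tfrac12(\|\mathbf x\|-4\sqrt q)_+^2.$$

*Admissibility.* Let $A$ have rows $\mathbf a_g$. Its singular values lie within $(\sqrt q+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=3$, they lie in $[\frac12,2]$ with probability at least $0.97$.

On this event the components are convex and $5$-smooth. The minimum-norm solution $\mathbf x^\circ$ of $A\mathbf x=\mathbf 1$ has norm at most $2\sqrt q$. It therefore minimizes every component, so $f^*=0$ and $\Sigma(\mathbf x^\circ)=0$.

To check quadratic growth, let $\mathbf x'$ be the projection of $\mathbf x$ onto $\{A\mathbf x=\mathbf 1\}$. Then $\|\mathbf x-\mathbf x'\|\le2\|A\mathbf x-\mathbf 1\|\le4\sqrt{qf(\mathbf x)}$. Within this affine space, $X^*$ is a ball centred at $\mathbf x^\circ$. The map $u\mapsto(u^2-\|\mathbf x^\circ\|^2)^{1/2}$ is $\frac2{\sqrt3}$-Lipschitz for $u\ge4\sqrt q$. Hence

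$$\operatorname{dist}(\mathbf x',X^*)\le\tfrac2{\sqrt3}(\|\mathbf x'\|-4\sqrt q)_+\le\tfrac2{\sqrt3}\big(\|\mathbf x-\mathbf x'\|+\sqrt{2f(\mathbf x)}\big).$$

So $\operatorname{dist}(\mathbf x,X^*)\le11\sqrt{qf(\mathbf x)}$, and A3 holds with modulus $1/(64q)$.

*Hardness.* Let each query reveal $\langle\mathbf a_g,\mathbf x\rangle$, which determines the function value. Let $Y$ be the conditional mean of $\bar{\mathbf a}=\sum_g\pi_g\mathbf a_g$ given the transcript. A query reveals at most one new Gaussian coordinate of one $\mathbf a_g$. It thus changes $Y$ by a martingale increment of mean square at most $4/(q^2d)$, and $\mathbb E\|Y\|^2\le4Q/(q^2d)$.

The conditional covariance of $\bar{\mathbf a}$ is at most $\frac2{qd}I$. It follows that

$$\mathbb E\big[\langle\bar{\mathbf a},\hat{\mathbf x}\rangle^2\,\mathbb 1\{\|\hat{\mathbf x}\|\le5\sqrt q\}\big]\le\frac{100Q}{qd}+\frac{50}d.$$

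If $f(\hat{\mathbf x})\le1/8$, then $\|\hat{\mathbf x}\|\le5\sqrt q$, and Jensen's inequality gives $\langle\bar{\mathbf a},\hat{\mathbf x}\rangle\ge1/2$. For $Q\le qd/2000$, this event has probability at most $0.4$, since $d\ge1000$.

*Scaling.* Replace each $f_i(\mathbf x)$ by $16\epsilon f_i(\mathbf x\sqrt{L/(80\epsilon)})$. The smoothness constant becomes $L$, and the growth modulus becomes $L/(320q)\ge\gamma$. The initial gap is $8\epsilon$. The squared distance from $\mathbf 0$ to $X^*$ is at most $320q\epsilon/L$, which is at most $R^2$ in (C). So with probability at least $0.57$ the instance is admissible and the error exceeds $2\epsilon$. ∎

### D.4 Index-Oblivious Algorithms

**Proof of Theorem 5** Fix a profile and $\eta$, and let $k=\min\{n,\lfloor\tau_0/\eta\rfloor\}$. By Lemma 5 it suffices to give a law that is hard for index-oblivious algorithms with $Q_0\ge d\max\{1,k\}/200$.

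If $k=0$, use Lemma 7(a). If $k\ge1$ and $\tau_k\ge\tau_0/2$, then $D(\eta)\ge\min\{k,\tau_k/\eta\}\ge k/2$, and we use Lemma 7(c).

Otherwise, choose $0\le\lambda_j'\le\lambda_j$ with $\sum_{j\le k}\lambda_j'=k\eta/2$. Split the indices into $k$ groups with relative sizes in $[\frac1{2k},\frac2k]$, and label the groups by a uniformly random permutation. On the group labelled $j$, set $\mathbf a_i=\sqrt{k\lambda_j'/d}\;\mathbf z_j$, with independent $\mathbf z_j\sim N(0,I_d)$.

Condition 1 holds because $\sum_j\pi_j^2k\lambda_j'\le2\eta$. Condition 2 holds as in Lemma 7(c), because $\Sigma\preceq\frac2d\sum_{j\le\min\{k,p\}}\lambda_j\mathbf z_j\mathbf z_j^\top$.

For condition 3, let $Q_j$ count the queries to the group labelled $j$. The index sequence is fixed by the seed, so $\mathbb EQ_j\le Q/k$. For $Q\le kd/200$, Markov's inequality gives $\sum_j\lambda_j'Q_j\le\frac d2\sum_j\lambda_j'$ with probability at least $0.99$. On this event, given the transcript and the labels, $\bar{\mathbf a}$ is Gaussian with

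$$V\ge\frac1{4k}\sum_{j\le k}\lambda_j'\Big(1-\frac{Q_j}d\Big)\ge\frac\eta{16}.\qquad∎$$
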